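# Simultaneous Unimodalization of Nearly Unimodal Projections, and $N^{1-\varepsilon}$ Inapproximability of the Maximal Dip

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multimodal projection pursuit looks for directions of large dip and removes the structure it finds one direction at a time. We show that once the dip is small in every direction, the remaining multimodality can be removed in all directions at once, with bounds independent of the dimension. Suppose a random vector has finite second moments and all its projections have dip at most $\delta$. Then an explicit perturbation makes every projection exactly unimodal and moves each by $O(1/\log(1/\delta))$ standard deviations on average. For centrally symmetric data sets with sufficiently small dips we give a deterministic polynomial-time version. It enlarges the data set to $N$ points whose dips are all at most $N^{-1+\varepsilon}$, close to the minimum $1/(2N)$. Combining this with a known reduction, we determine the approximability exponent of dip maximization. For fixed $\varepsilon>0$, and with the dimension part of the input, it is NP-hard to distinguish maximal dip at least $\frac14-\varepsilon$ from maximal dip at most $N^{-1+\varepsilon}$.

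**Keywords.** Projection Pursuit, Dip Test, Linear Unimodality, Structure Removal, Hardness of Approximation

## 1 Introduction

The dip of a distribution on the line is its Kolmogorov distance from the unimodal distributions [Hartigan & Hartigan, 1985]. Krause and Liebscher [2005] proposed it as a projection index for cluster analysis. Their method maximizes the dip by gradient ascent, *unimodalizes* the data along the direction found, and repeats. It raises two questions. Can the data be made unimodal in all directions while being changed only slightly? And can a direction of large dip be found efficiently whenever one exists?

The first question is not settled by knowing that every projection has small dip. Each projection can then be repaired by itself, but the repaired laws need not be the projections of any one distribution. Adding noise acts on all directions consistently, but is not enough. For example, let $Y$ be standard normal with probability $1-\delta$ and equal to $\delta^{-1/2}$ otherwise. Its dip is at most $\delta$ and its second moment at most 2. For small $\delta$ it stays bimodal after adding Gaussian noise of any variance up to one.

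| Input (any dimension) | Maximal dip of input | Change in each projection | Maximal dip of output |
|---|---|---|---|
| Finite second moments | $\delta$ | $O(1/\log(1/\delta))$ in mean | $0$ |
| The same, and symmetric | $\delta$ | $O(\delta^{1/12})$ in mean | $0$ |
| Symmetric data set | below $\delta(\varepsilon)$ | at most $\varepsilon$, outside a fraction $\varepsilon$ | at most $N^{-1+\varepsilon}$ |

Table 1: Simultaneous unimodalization of sphered inputs. In the last row, $N$ is the size of the output, which is polynomial in that of the input.

In this paper, we construct perturbations with the guarantees in Table 1. They do not search for directions. After fixing notation in Section 3, we treat distributions in Section 4 and data sets in Section 5.

In Section 6 we use these perturbations to answer the second question, in the worst case and for unbounded dimension. They preserve a clear split into two clusters, while they turn a small dip into a vanishing one. It follows that, unless P = NP, no polynomial-time algorithm is guaranteed to find a direction of dip above $N^{-1+\varepsilon}$. This holds even if some projection consists of two tight clusters and an arbitrarily small constant fraction of outliers. Likewise, unless NP $\subseteq$ BPP, no polynomial-time test of the hypothesis that all projections are unimodal has power uniformly above its level against such alternatives.

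## 2 Unimodality and the search for projections

This section reviews the closest earlier work.

**Linear unimodality.** Hartigan and Hartigan [1985] suggested the largest dip over all directions as a multivariate dip. Distributions whose projections are all unimodal were examined in [Dharmadhikari & Jogdeo, 1976]. Guo and Shah [2023] take this property as their null hypothesis, choosing a direction on one part of the sample and applying the dip test to the rest. Searches for directions of large dip are also used in clustering [Maurus & Plant, 2016, Bauer *et al.*, 2023]. We know of no earlier dimension-free bound on the distance to this class in terms of the maximal dip.

**Small dips.** For a smooth density with a nondegenerate mode, the dip of a sample has order $N^{-3/5}$ [Cheng & Hall, 1998]. Careful placement of the points has its own limits: no $N$ points approximate the uniform law on a $d$-dimensional cube on all halfspaces with error below order $N^{-1/2-1/(2d)}$ [Alexander, 1990]. Our bound $N^{-1+\varepsilon}$ is therefore not obtained by discretizing a fixed density.

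**Hardness.** Karnin *et al.* [2011] exclude an approximation scheme for the related furthest hyperplane problem. Gaussians are hard to distinguish from certain mixtures with one hidden direction, both for statistical query algorithms [Diakonikolas *et al.*, 2017] and under lattice assumptions [Bruna *et al.*, 2021]. These superpolynomial bounds use a growing number of components along that direction.

Closest to our result are the constant-factor bounds of Guruswami *et al.* [2016] and Briët *et al.* [2017] for subspace approximation and Grothendieck problems. A small change to their argument gives a constant gap for the dip (Lemma 6.1), and we claim no novelty for that step. Our contribution is the passage from a constant to $N^{-1+\varepsilon}$, and to exact unimodality.

## 3 The maximal dip

A real random variable is *unimodal* with mode $m$ if its distribution function is convex on $(-\infty,m]$ and concave on $[m,\infty)$. An atom at $m$ is allowed. We write $\rho(Y,Y')=\sup_t|P(Y\le t)-P(Y'\le t)|$.

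**Definition 3.1.** The *dip* $\mathrm D(Y)\in[0,\frac14]$ is the infimum of $\rho(Y,U)$ over unimodal $U$. The *maximal dip* of a random vector $X$ in $\mathbb R^d$ is $\mathrm D^*(X)=\sup_a \mathrm D(a^TX)$. We call $X$ *linearly unimodal* if every $a^TX$ is unimodal.

We call $X$ *symmetric* if $-X$ has the same law, and *normalized* if $E(a^TX)^2\le\|a\|^2$ for all $a$. Sphered data are normalized. A *data set* is a finite list of rational points, with repetitions allowed. We identify it with a uniformly chosen member and write $|X|$ for its length.

**Definition 3.2.** $X$ is *$\varepsilon$-split* if, for some $a$, each of the events $|a^TX-1|\le\varepsilon$ and $|a^TX+1|\le\varepsilon$ has probability at least $\frac12-\varepsilon$.

**Lemma 3.3.**

*(a) If $X$ is $\varepsilon$-split, then $\mathrm D^*(X)\ge\frac14-3\varepsilon$.*

*(b) If $Y$ is symmetric and $\mathrm D(Y)<\delta$, then $\rho(Y,U)\le2\delta$ for some symmetric unimodal $U$.*

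*(c) Every nonconstant projection of a data set of $N$ points has dip at least $1/(2N)$.*

We use two standard facts. Convolution with a log-concave density preserves unimodality [Ibragimov, 1956]. For a continuous function $g$ of total variation $\mathrm{TV}(g)$, integration by parts gives
$$|Eg(Y)-Eg(Y')|\le \mathrm{TV}(g)\,\rho(Y,Y'). \tag{1}$$
Throughout, $G$ is a standard normal variable independent of everything else.

## 4 Unimodalization of distributions

### 4.1 Approach

The perturbation has three parts. Additive noise makes unimodality strict in the body of each projection. Multiplicative noise spreads distant mass in proportion to its distance. A faint heavy-tailed background then supplies a slope that dominates the remaining bumps.

The logistic density $1/(4\cosh^2(t/2))$ is that of $2KG$, where $K$ has the Kolmogorov limit distribution [Andrews & Mallows, 1974]. Multiplying a standard normal vector by $2K$ therefore gives a vector $Z$ whose unit projections are all logistic. Let $S$ be a spherical Student vector with $3/2$ degrees of freedom. Its unit projections have density $s(t)\propto(1+2t^2/3)^{-5/4}$. For $0<\eta\le\frac12$, let $W=1+\eta B$, where $B$ has density $140u^3(1-u)^3$ on $[0,1]$.

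**Definition 4.1.** With all variables independent, put
$$X_{\sigma,\eta}=\begin{cases}W(X+\sigma Z)&\text{with probability }1-\eta,\\ S&\text{with probability }\eta.\end{cases}$$

### 4.2 Exact unimodality

The first lemma controls the effect of the multiplier. Its bound is small both when $V$ is nearly unimodal and when $V$ has little mass at scale $t$.

**Lemma 4.2.** *Let $V$ be independent of $W$, and let $r$ be the density of $WV$ on $(0,\infty)$. Let $t>0$, and suppose the distribution function of $V_0$ is concave on $[t/2,\infty)$. Then, with an absolute constant $C$,*
$$t^2r'(t)\le C\eta^{-2}\min\{\rho(V,V_0),\;P(t/2\le V\le t)\}.$$

Let $\kappa$ be the density of $\sigma$ times a logistic variable, and put $\psi(t)=\kappa'(t)/\kappa(t)=-\sigma^{-1}\tanh(t/(2\sigma))$. The next lemma is a quantitative form of the variation-diminishing property [Karlin, 1968].

**Lemma 4.3.** *Let $\sigma\le1/10$. Let $U$ have a continuously differentiable unimodal density $g$ with mode $m$, and suppose $P(|U|>4)\le1/8$. Then $q=g*\kappa$ is unimodal with a mode in $[-10,10]$, and*
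$$q''(t)-\psi(t-m)\,q'(t)\le-\tfrac12e^{-64/\sigma}\qquad(|t|\le20).$$

This inequality allows $q'$ only one change of sign on $[-20,20]$, and it survives small changes of $q$. The two lemmas lead to our first main result.

**Theorem 4.4.** *There are absolute constants $\sigma_0,c_0,C>0$ such that the following holds for every normalized $X$, in any dimension, and all $0<\eta\le\sigma\le\sigma_0$.*

*(i) $E|a^T(X_{\sigma,\eta}-X)|\le C\sigma\|a\|$ for all $a$.*

*(ii) Suppose $\mathrm D^*(X)<c_0\eta^{12}$, and that either $\eta\le e^{-65/\sigma}$ or $X$ is symmetric. Then $X_{\sigma,\eta}$ is linearly unimodal.*

Sphering gives an affine invariant statement.

**Corollary 4.5.** *Let $X$ have finite second moments and $\mathrm D^*(X)=\delta>0$. Then $X$ can be coupled with a linearly unimodal $X'$ such that*
$$E|a^T(X'-X)|\le \frac{C}{\log(1/\delta)}\,\mathrm{sd}(a^TX)\qquad\text{for all }a.$$
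*If $X-EX$ is symmetric, the factor can be replaced by $C\delta^{1/12}$. If all standardized nonconstant projections of $X$ have densities bounded by $M$, then*
$$\delta\;\le\;\inf_{X'}\,\sup_a\rho(a^TX,a^TX')\;\le\;\frac{CM}{\log(1/\delta)},$$
*where $X'$ ranges over linearly unimodal vectors. The constant $C$ is absolute.*

The maximal dip chooses a separate unimodal fit in each direction. The last inequality says that, under its assumptions, the fits can be taken from a single distribution at a cost independent of $d$.

## 5 Unimodalization of data sets

### 5.1 Approach

By Lemma 3.3(c), the best one can hope for with $N$ points is a dip of order $1/N$. Points placed at quantiles along a ray have discretization error of this order in every direction. However, a direction almost orthogonal to the ray shrinks its profile to a scale at which nothing else conceals it.

We therefore split each ray into a bundle of nearby rays, and repeat this a bounded number of times. Any one direction resolves only a few of the bundles. The quantiles are dealt out by digit reversal, as in [van der Corput, 1935], so that every bundle receives an evenly spaced share.

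### 5.2 The construction

We need three sources of noise. The first is nearly Gaussian, and the other two put little mass in thin slabs.

**Lemma 5.1.** *Let $n\ge d$ be sufficiently large, $b\ge2$, and $p=(\log n)^{-7}$. In time polynomial in $n$ and $b$ one can construct data sets $Z_1,Z_2,Z_3$ in $\mathbb R^d$ and rationals $r_2,r_3\in(0,1]$ such that, for all unit vectors $a$ and all $y\in\mathbb R$:*

*(a) $|Z_1|=n^{O(1)}$, $\|Z_1\|\le n^2$, and $\rho(a^TZ_1,G)\le p$.*

*(b) $|Z_2|=n^{O(1)}$, $\|Z_2\|\le1$, and $P(|y+a^TZ_2|\le r_2)\le n^{-4}$, where $\log(1/r_2)=O(\log^2n)$.*

*(c) $|Z_3|=b$, $\|Z_3\|\le1$, and at most $d$ points $z$ of $Z_3$ satisfy $|y+a^Tz|\le r_3$, where $\log(1/r_3)=O(d\log b)$.*

*The sets $Z_1,Z_2$ do not depend on $b$.*

The background must now cover very small scales as well as very large ones. Let $\Omega$ equal $W$ with probability $1-\eta$, and $e^{2\Gamma}$ with probability $\eta$, where $\Gamma$ is standard Cauchy. Denote the distribution function of $\Omega$ by $H$.

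**Algorithm 1: Simultaneous unimodalization**

*Input:* a data set $X$ in $\mathbb R^d$. The rational $\varepsilon\in(0,1]$ is fixed, and $n_0$ is any sufficiently large constant depending on $\varepsilon$.

1. Put $\eta=\varepsilon^2/9$, $h=2+\lceil4/\varepsilon\rceil$ and $n=\max\{|X|,d,n_0\}$.
2. Construct $Z_1,Z_2$, and then $Z_3$ with $b=|X||Z_1||Z_2|\,n^{h+1}$. For $3<j\le h$ put $Z_j=Z_3$ and $r_j=r_3$. Write $Z_j=(z_{j,i})_{0\le i<b_j}$ and $L=b_1\cdots b_h$.
3. Put $\tau_1=\eta$ and $\lambda_1=1/n$. For $j\ge2$ put $\tau_j=\lambda_{j-1}/(2L)$ and $\lambda_j=r_j\tau_j$.
4. For $0\le\ell<L$ compute a rational $\omega_\ell$ with $\ell/L<H(\omega_\ell)<(\ell+1)/L$.
5. For every $x$ in $X$ and every $(i_1,\dots,i_h)$ output the point
$$\omega_\ell\Big(x+\sum_{j=1}^h\tau_jz_{j,i_j}\Big),\qquad \ell=i_1+b_1i_2+b_1b_2i_3+\cdots.$$

*Output:* a data set $X'$ of $N=|X|L$ points.

Each output point descends from one input point, which couples $X'$ with $X$.

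### 5.3 The dip of the output

Fix a unit vector $a$. The tuples $(x,i_1,\dots,i_j)$ are the nodes of depth $j$ in a forest whose leaves correspond to the output points.

**Definition 5.2.** The *value* of such a node is $a^T(x+\sum_{l\le j}\tau_lz_{l,i_l})$. For $j\ge1$, the node is *large* if its value has modulus greater than $\lambda_j$, and *small* otherwise. The *terminal node* of a leaf is the first large node on its path, or the leaf itself if there is none. For a uniformly random leaf, let $V$ be the value of that first large node, or $0$ if there is none.

Take $\Omega$ independent of $V$. The projected output is very close to $\Omega V$, and this variable is exactly unimodal.

**Lemma 5.3.** *$\rho(a^TX',\Omega V)\le N^{-1+\varepsilon}$.*

**Lemma 5.4.** *There is $\delta=\delta(\varepsilon)>0$ such that $\Omega V$ is unimodal whenever $X$ is symmetric and normalized with $\mathrm D^*(X)<\delta$.*

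We arrive at our second main result.

**Theorem 5.5.** *For every fixed rational $\varepsilon\in(0,1]$, Algorithm 1 runs in deterministic polynomial time. There is $\delta=\delta(\varepsilon)>0$ such that, for every symmetric normalized data set $X$ in any dimension:*

*(i) $P(|a^T(X'-X)|>\varepsilon\|a\|)\le\varepsilon$ for all $a$.*

*(ii) If $\mathrm D^*(X)<\delta$, then $\mathrm D^*(X')\le N^{-1+\varepsilon}$.*

## 6 The complexity of multimodal projection pursuit

In this section the dimension is part of the input. We start from the following adaptation of [Guruswami *et al.*, 2016, Briët *et al.*, 2017].

**Lemma 6.1.** *For every $\delta>0$ it is NP-hard to distinguish between two cases for a symmetric normalized data set $X$: either $a^TX\in\{-1,1\}$ for some $a$ with $\|a\|\le2$, or $\mathrm D^*(X)<\delta$.*

Part (i) of Theorem 5.5 makes no assumption on the dip. Algorithm 1 therefore preserves the clusters in the first case, and nearly eliminates the dip in the second.

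**Theorem 6.2.** *For every fixed $\varepsilon\in(0,\frac1{24}]$ it is NP-hard to distinguish $\varepsilon$-split data sets of $N$ points from those with $\mathrm D^*\le N^{-1+\varepsilon}$.*

**Corollary 6.3.** *Fix $\varepsilon\in(0,\frac1{24}]$ and assume $\mathrm P\ne\mathrm{NP}$. No polynomial-time algorithm approximates $\mathrm D^*$ within a factor $N^{1-\varepsilon}$. None finds a direction of dip greater than $N^{-1+\varepsilon}$ on every $\varepsilon$-split data set.*

The exponent is optimal. By Lemma 3.3(c), any direction with a nonconstant projection is within a factor $N/2$ of the maximum.

Theorem 4.4 gives a statistical counterpart. A *polynomial-time test* is a randomized algorithm that reads binary digits of independent observations in $\mathbb R^d$ and stops in time polynomial in $d$.

**Corollary 6.4.** *Fix $\alpha,\varepsilon\in(0,1)$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is no polynomial-time test which, for all $d$, rejects every linearly unimodal distribution with probability at most $\alpha$ and every $\varepsilon$-split distribution with probability at least $\alpha+\varepsilon$.*

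Exact unimodality is essential here, since a valid test may reject a distribution of tiny positive dip. The obstruction is purely computational. By the Vapnik–Chervonenkis bound for halfspaces, the maximal dip of $n$ observations estimates $\mathrm D^*$ with error $O_P(\sqrt{d/n})$. For small $\varepsilon$, a test with unlimited time thus needs only $O(d)$ observations.

## 7 Conclusions

We showed that weak multimodality of a distribution with finite second moments can be removed in all directions by one perturbation, at a cost independent of the dimension. For symmetric data sets, a discrete version comes within a factor $O(N^{\varepsilon})$ of the smallest possible dip. This determines the worst-case approximability exponent of dip maximization. The hard instances contain outliers and use very fine scales, so they do not contradict the good empirical behavior of gradient ascent.

We do not know whether the logarithmic rate in Corollary 4.5 is necessary. Our perturbations also introduce heavy tails, and we do not know whether this can be avoided.

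## A Proofs

The constants $c,C>0$ may change from line to line. They are absolute, except in the proofs of Lemmas 5.3 and 5.4 and Theorem 5.5, where they may depend on $\varepsilon$ but not on $\delta$ or $n$.

*Proof of Lemma 3.3.* (a) We may assume $\varepsilon\le1/8$. Let $Y=a^TX$ be the split projection and let $U$ be unimodal. After reflecting both if necessary, $U$ has a mode $m\le0$. By concavity on $[0,\infty)$, the interval $(1-2\varepsilon,1+\varepsilon]$ has $U$-probability at most $3\varepsilon/(1-2\varepsilon)\le4\varepsilon$. Its $Y$-probability is at least $\frac12-\varepsilon$. Hence $2\rho(Y,U)\ge\frac12-5\varepsilon$.

(b) Take a unimodal distribution function $F$ within $\delta$ of that of $Y$. By reflection we may assume it is concave on $[0,\infty)$. There, $\min\{1,F+\delta\}$ is concave, at least $\frac12$, and within $2\delta$ of the distribution function of $Y$. Extend it to a symmetric distribution function.

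(c) The projection has two atoms of mass at least $1/N$. A unimodal distribution function is continuous at one of them. □

*Proof of Lemma 4.2.* Let $w$ be the density of $W$ and put $k(u)=u^2w'(u)$. Then $k$ is supported in $[1,\frac32]$, and its supremum norm and total variation are at most $C\eta^{-2}$. From $r(t)=E[V^{-1}w(t/V);V>0]$ we get
$$t^2r'(t)=E[k(t/V);V>0]. \tag{2}$$
This is at most $C\eta^{-2}P(t/2\le V\le t)$.

The distribution function of $WV_0$ is an average of functions concave on $[3t/4,\infty)$. So the right side of (2) is nonpositive when $V$ is replaced by $V_0$. Inequality (1) gives the other bound. □

*Proof of Lemma 4.3.* If $m>6$, then $g\ge g(4)\ge7/64$ on $[4,6]$, which contradicts $P(|U|>4)\le1/8$. The same holds on the left, so $|m|\le6$.

The density $q$ is unimodal by Ibragimov's theorem and has mass at most $1/7$ outside $[-5,5]$. A mode beyond $10$ would force mass at least $3/7$ on $[5,10]$, and similarly on the left. This proves the first claim.

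Monotonicity gives $g(12)+g(-12)\le1/48$. Integrating by parts,
$$\int_{-12}^{12}|g'(y)||y-m|\,dy=\int_{-12}^{12}g-(12-m)g(12)-(12+m)g(-12)\ge\frac78-\frac{18}{48}=\frac12 .$$
Since $g$ is bounded and unimodal, $g'$ is integrable, and
$$q''(t)-\psi(t-m)q'(t)=\int g'(y)\,\kappa(t-y)\,\big[\psi(t-y)-\psi(t-m)\big]\,dy .$$
As $\psi$ is decreasing, the bracket has the sign of $y-m$. So the integrand is nonpositive everywhere. On $[-32,32]$, both $\kappa$ and $|\psi'|$ are at least $e^{-32/\sigma}$. For $|t|\le20$ and $|y|\le12$, the integrand is therefore at most $-e^{-64/\sigma}|g'(y)||y-m|$. □

*Proof of Theorem 4.4.* Fix a unit vector $a$. Put $Y=a^TX$, $\zeta=\sigma a^TZ$ and $V=Y+\zeta$. We take $\sigma_0\le1/10$, so $EV^2\le2$. The mean displacement is at most
$$\eta E|Y|+\tfrac32E|\zeta|+\eta\big(E|a^TS|+E|Y|\big)\le C\sigma ,$$
which proves (i).

For (ii), put $\delta=c_0\eta^{12}$. Let $v$ and $r$ be the densities of $V$ and $WV$. The projection of $X_{\sigma,\eta}$ has density $f=(1-\eta)r+\eta s$.

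*A unimodal comparison.* Choose a unimodal $U$ with $\rho(Y,U)\le2\delta$, symmetric if $X$ is. Let $q$ be the density of $V_0=U+\zeta$. Applying (1) to the derivatives of $\kappa$ gives the second of the bounds
$$\rho(V,V_0)\le3\delta,\qquad\|v^{(j)}-q^{(j)}\|_\infty\le C\delta\sigma^{-j-1}\quad(j=1,2). \tag{3}$$
The first holds with $2\delta$, because convolution does not increase $\rho$. Also $P(|U|>3)\le\frac19+4\delta<\frac18$ for small $c_0$.

Now replace $U$ by $U+\tau G$. This preserves unimodality and symmetry. As $\tau\to0$, the resulting changes in the distribution function of $V_0$ and in $q',q''$ tend to zero uniformly. So we may assume that (3) holds and that $U$ satisfies the hypotheses of Lemma 4.3.

*The tails.* Let $t\ge20$. Lemmas 4.2 and 4.3 and Chebyshev's inequality give
$$t^2r'(t)\le C\eta^{-2}\min\{\delta,t^{-2}\}\le C\eta^{-2}\delta^{1/4}t^{-3/2}=Cc_0^{1/4}\eta\,t^{-3/2}.$$
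On the other hand, $t^2s'(t)\le-ct^{-3/2}$. For small $c_0$ we obtain $f'<0$ on $[20,\infty)$. Likewise $f'>0$ on $(-\infty,-20]$.

*The body, for symmetric $X$.* The density $r_0$ of $WV_0$ is even and nonincreasing on $[0,\infty)$. Since $W\ge1$, (3) gives $\|r''-r_0''\|_\infty\le C\delta\sigma^{-3}$. Both $r'$ and $r_0'$ vanish at $0$, so $r'(t)\le C\delta\sigma^{-3}t\le Cc_0\eta t$ for $t\ge0$. As $s'(t)\le-ct$ on $[0,20]$, we get $f'\le0$ there for small $c_0$. The even density $f$ is thus unimodal.

*The body, for $\eta\le e^{-65/\sigma}$.* We have $r^{(j)}(t)=E[W^{-j-1}v^{(j)}(t/W)]$ and $\|v^{(j)}\|_\infty\le C\sigma^{-j-1}$ for $j\le3$. Together with (3), this yields
$$|f^{(j)}(t)-q^{(j)}(t)|\le C\eta\sigma^{-j-2}\qquad(|t|\le20,\ j=1,2).$$
Since $|\psi|\le1/\sigma$, Lemma 4.3 gives, for $|t|\le20$,
$$f''(t)-\psi(t-m)f'(t)\le-\tfrac12e^{-64/\sigma}+C\sigma^{-4}e^{-65/\sigma}.$$
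This is negative if $\sigma_0$ is small. Hence $f'(t)/\kappa(t-m)$ is strictly decreasing on $[-20,20]$. With the tail estimate, $f'$ changes sign exactly once on $\mathbb R$. □

*Proof of Corollary 4.5.* Write $X=EX+AX_0$, where $A$ is injective and $X_0$ has mean zero and identity covariance. Then $\mathrm D^*(X_0)=\delta$ and $\|A^Ta\|=\mathrm{sd}(a^TX)$. So it suffices to treat $X_0$.

For $\delta$ below an absolute constant, apply Theorem 4.4 with $\eta=(2\delta/c_0)^{1/12}$. Take $\sigma=65/\log(1/\eta)$ in general and $\sigma=\eta$ for the symmetric bound. For larger $\delta$, take $X'=EX$ and enlarge $C$. This also covers the last claim for such $\delta$, because $M\ge3/16$ by Chebyshev's inequality.

It remains to prove the last claim for small $\delta$. Its lower bound holds by definition. With the general choice of $\sigma$ and the notation of the previous proof, $\rho(Y,V)\le ME|\zeta|\le CM\sigma$ and
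$$\rho(V,WV)\le\sup_{t>0}\min\{M\eta t,\,8/t^2\}=2(M\eta)^{2/3}\le CM\sigma .$$
The background contributes at most $\eta$. □

**Lemma A.1.** *Let $Q$ be a polynomial of degree at most $J$ with a coefficient of modulus at least $\gamma>0$. Then $|Q(u)|<\gamma(2b)^{-J}/(J+1)$ for at most $J$ points $u\in\{1/b,2/b,\dots,1\}$.*

*Proof.* The Lagrange basis polynomials of any $J+1$ such points have coefficients of modulus at most $(2b)^J$. If the inequality held at all of these points, every coefficient of $Q$ would have modulus less than $\gamma$. □

*Proof of Lemma 5.1.* (a) We use Theorem 1.3 of [Meka & Zuckerman, 2013]. For $\beta\ge1/k$, it gives a polynomial-time map from $O(\log k+\log^2(1/\beta))$ random bits to $\{-1,1\}^k$ under which every halfspace has probability within $\beta$ of its uniform probability.

Take $k=dn^2$ and $\beta=p/2$, so that there are $n^{O(1)}$ seeds. Divide the signs into $d$ blocks of size $n^2$, and let the coordinates of $Z_1$ be the block sums divided by $n$. For uniform signs, the Berry–Esseen theorem puts every unit projection within $1/n\le p/2$ of $G$. This proves (a).

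(b) Pad the seed so that $|Z_1|$ is a square. On the index set of $Z_1$, take an explicit regular graph of constant degree whose nontrivial normalized eigenvalues have modulus at most $1/4$. The fraction of walks $(i_1,\dots,i_J)$ that avoid a given set of density at least $1/2$ is at most $(3/4)^{J-1}$ [Ajtai *et al.*, 1987]; see [Hoory *et al.*, 2006] for both facts. Choose $J=O(\log n)$ to make this at most $n^{-5}$. Let $Z_2$ list the vectors
$$\frac1{Jn^2}\sum_{l=1}^Ju^lz_{1,i_l}$$
over all walks and all $u\in\{n^{-5},2n^{-5},\dots,1\}$. There are $n^{O(1)}$ of them.

By (a), at least half of the indices satisfy $|a^Tz_{1,i}|\ge1/2$. If the walk visits one, then $y+a^TZ_2$ is a polynomial in $u$ with a coefficient of modulus at least $1/(2Jn^2)$. Put $r_2=(2n^5)^{-J}/(4J(J+1)n^2)$. By Lemma A.1, the probability in (b) is at most $(1+J)n^{-5}\le n^{-4}$.

(c) Let $Z_3$ list the points $(u,u^2,\dots,u^d)/d$ for $u\in\{1/b,\dots,1\}$. Apply Lemma A.1 with $J=d$ and $\gamma=d^{-2}$, and take $r_3=(2b)^{-d}/(2(d+1)d^2)$. □

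*Proof of Lemma 5.3.* We first count terminal nodes. At each of the depths 1 and 2 there are at most $|X|b_1b_2$ nodes. By Lemma 5.1(c), a node of depth at least 2 has at most $d$ small children. All proper ancestors of a terminal node, other than the root, are small. So at depth $j\ge3$ there are at most $|X|b_1b_2d^{j-3}b$ terminal nodes. The total is at most $h|X|b_1b_2n^hb\le b^2$.

Consider a large terminal node of depth $j$ and value $y$, with $M$ leaves below it. Their indices are $\ell_0+iL/M$ for $0\le i<M$, where $0\le\ell_0<L/M$. Hence exactly one of their numbers $H(\omega_\ell)$ lies in each interval $(i/M,(i+1)/M)$. For every $u$, the number of these leaves with $\omega_\ell\le u$ is therefore within 1 of $MH(u)$. The same holds with strict inequality.

By Step 3, $\sum_{l>j}\tau_l\le\lambda_j/L<|y|/L$. So each of these leaves has value $y(1+\theta)$ with $|\theta|\le1/L$. The function $uH'(u)$ is bounded, so dividing $u$ by $1\pm1/L$ changes $H(u)$ by at most $C/L$. It follows that, for every $t$, the number of the corresponding output points with projection at most $t$ is within $1+CM/L\le C$ of $MP(\Omega y\le t)$.

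A small terminal node is a single leaf and contributes an error of at most 1. Summing over terminal nodes gives $\rho(a^TX',\Omega V)\le Cb^2/N$. Finally, $N\ge b^{h-2}\ge b^{4/\varepsilon}$, and $C\le N^{\varepsilon/2}$ for large $n_0$. □

*Proof of Lemma 5.4.* The constant $\delta$ is chosen at the end, and $n_0$ is taken large in terms of $\varepsilon$ and $\delta$.

*Comparison with a unimodal variable.* Put $V_*=a^TX+\eta G$. It is symmetric, has second moment at most 2, and has density at most $0.4/\eta$. The value $V_1$ of the depth-one ancestor of a random leaf satisfies $\rho(V_1,V_*)\le p$. Moreover, $V=V_1$ unless $|V_1|\le1/n$, which has probability at most $3p$. Thus
$$\rho(V,V_*)\le4p. \tag{4}$$
By Lemma 3.3(b) and Ibragimov's theorem, there is a symmetric unimodal $V_0$ with $\rho(V,V_0)\le2\delta+4p\le3\delta$. From (4) we also get
$$P(\eta/10\le V\le10)\ge0.45-8p\ge\tfrac14. \tag{5}$$

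*The mass at each scale.* Put $\Lambda=1+|\log t|$. We claim that
$$P(t/2\le V\le t)\le C\Lambda^{-3}\qquad\text{for all }t>0. \tag{6}$$
Since $L=n^{O(1)}$, Lemma 5.1 gives $\log(1/\lambda_2)=O(\log^2n)$ and $\log(1/\lambda_h)=O(n\log n)$. There are four ranges.

- For $t>n^3$ the probability is zero, because $|V|\le\sqrt n+n^2+1$.
- For $\lambda_2\le t\le n^3$ it is at most $\min\{t/\eta,8/t^2\}+8p$ by (4). Here $\Lambda=O(\log^2n)$, so $p\le\Lambda^{-3}$.
- For $\lambda_h\le t<\lambda_2$ the event forces the ancestor of depth 2 to be small. By Lemma 5.1(b), this has probability at most $n^{-4}\le\Lambda^{-3}$.
- For $t<\lambda_h$ it is zero, because $V\ne0$ implies $|V|>\lambda_h$.

This proves (6).

*The slope.* The density of $e^{2\Gamma}$ is $w_1(u)=2/(\pi u(4+\log^2u))$, and
$$u^2w_1'(u)=-uw_1(u)\Big(1+\frac{2\log u}{4+\log^2u}\Big)\le-\frac1{\pi(4+\log^2u)} .$$
Let $f$ be the density of $\Omega V$ on $(0,\infty)$, and let $r$ be that of $WV$. Since $V$ takes finitely many values, we may differentiate as in (2):
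$$t^2f'(t)=(1-\eta)t^2r'(t)+\eta E\big[(t/V)^2w_1'(t/V);V>0\big].$$
By Lemma 4.2 and (6), the first term is at most $C\min\{\delta,\Lambda^{-3}\}\le C\delta^{1/3}\Lambda^{-2}$. By (5), the second is at most $-c\Lambda^{-2}$. For small $\delta=\delta(\varepsilon)$, the density is therefore decreasing on $(0,\infty)$.

Replacing $a$ by $-a$ replaces $V$ by $-V$, so the density is increasing on $(-\infty,0)$. The only possible atom is at $0$. Hence $\Omega V$ is unimodal. □

*Proof of Theorem 5.5.* We have $N=n^{O(1)}$, and the numbers in Steps 2 and 3 have polynomially many bits. The function $H$ is explicit and $uH'(u)$ is bounded. Its quantile of order $(\ell+\frac12)/L$ lies in $[2^{-CL},2^{CL}]$. Bisection therefore finds $\omega_\ell$ in $O(L)$ steps, each taking polynomial time.

Part (ii) follows from Lemmas 5.3 and 5.4.

For (i), let $\|a\|=1$ and write $X'=\omega_\ell(X+\eta Z_1+R)$, where $\|R\|\le1/n$. The three events
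$$\omega_\ell\notin[1,1+\eta],\qquad|a^TX|>\eta^{-1/2},\qquad|a^TZ_1|>\eta^{-1/2}$$
have total probability at most $3\eta+2/L+2p\le\varepsilon$. Outside them,
$$|a^T(X'-X)|\le\sqrt\eta+\tfrac32(\sqrt\eta+1/n)\le3\sqrt\eta=\varepsilon .\qquad\square$$

The next proof uses *label cover*. An instance consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $\pi_{ev}:[m]\to[m']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $A:\mathcal V\to[m]$ satisfies $e=(v,w)$ if $\pi_{ev}(A(v))=\pi_{ew}(A(w))$.

**Theorem A.2** ([Guruswami *et al.*, 2016], as stated in [Briët *et al.*, 2017, Section 2])**.** *For every $\zeta>0$ there is an integer $t$ such that, for every $\gamma>0$, there are $m,m'$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a fraction $\zeta$. This holds for instances such that:*

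1. *every fiber of every $\pi_{ev}$ has at most $t$ elements;*
2. *for every $v$ and $i\ne j$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$;*
3. *for fixed $\tau>0$, every set of at least $\tau|\mathcal V|$ vertices spans at least $\tau^2|\mathcal E|/2$ edges.*

*Proof of Lemma 6.1.* We follow Sections 3 and 4 of [Briët *et al.*, 2017], but measure each block against its own norm. Assume $\delta\le1$. Take $\tau=\delta/4$, $\zeta=\tau^6/64$ and $\gamma=\tau^6/(1024t^4)$.

Consider the subspace of vectors $f=(f_v)_{v\in\mathcal V}$, with $f_v\in\mathbb R^m$, that satisfy
$$\sum_{i\in\pi_{ev}^{-1}(j)}f_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}f_w(i)\qquad\text{for all }e=(v,w)\text{ and }j. \tag{7}$$
Its orthogonal projector $\Pi$ is rational and computable in polynomial time. Put $k=\lfloor\sqrt{|\mathcal V|}\rfloor$. Let $X$ list the points $k\Pi\xi^{(v)}$ for $v\in\mathcal V$ and $\xi\in\{-1,1\}^m$, where $\xi^{(v)}$ equals $\xi$ in block $v$ and zero elsewhere.

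With $f=\Pi a$, the projection of such a point is $kf_v^T\xi$. So $X$ is symmetric, and $E(a^TX)^2=k^2\|f\|^2/|\mathcal V|\le\|a\|^2$. If a labeling satisfies all edges, its indicator vector $f$ satisfies (7). Then $a=f/k$ has norm at most 2 and $a^TX\in\{-1,1\}$.

Now suppose every labeling satisfies less than a fraction $\zeta$ of the edges. Fix $a$ and put $f=\Pi a$. Call $v$ *irregular* if $\|f_v\|_\infty>\tau\|f_v\|$. We claim that fewer than $\tau|\mathcal V|$ vertices are irregular. Suppose not, and for irregular $v$ put
$$A_v=\{i:|f_v(i)|\ge\tau\|f_v\|/2\},\qquad B_v=\{i:|f_v(i)|\ge\tau\|f_v\|/(4t)\}.$$
Then $|A_v|\le4/\tau^2$ and $|B_v|\le16t^2/\tau^2$. Call an edge $e$ *good* if each of its endpoints $v$ is irregular and has $\pi_{ev}$ injective on $B_v$. By properties 2 and 3, the fraction of good edges is at least $\tau^2/2-256\gamma t^4/\tau^4=\tau^2/4$.

Let $e=(v,w)$ be good, with $\|f_v\|\ge\|f_w\|$. Choose $i$ with $|f_v(i)|>\tau\|f_v\|$ and let $j=\pi_{ev}(i)$. The other elements of this fiber lie outside $B_v$. So the left side of (7) has modulus at least $\frac34\tau\|f_v\|\ge\frac34\tau\|f_w\|$. On the right side, the terms outside $B_w$ contribute at most $\frac14\tau\|f_w\|$, and at most one term lies in $B_w$. Such a term must therefore exist and lie in $A_w$.

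Label each irregular $v$ independently and uniformly from $A_v$. Every good edge is then satisfied with probability at least $\tau^4/16$. The expected fraction of satisfied edges is at least $\zeta$, a contradiction. This proves the claim.

For every vertex that is not irregular, the Berry–Esseen theorem gives $\rho(f_v^T\xi,\|f_v\|G)\le\tau$. Hence $a^TX$ is within $2\tau$ of a mixture of centered, possibly degenerate, normal laws. Such a mixture is unimodal, so $\mathrm D^*(X)\le2\tau<\delta$. □

*Proof of Theorem 6.2.* Run Algorithm 1 with a rational parameter at most $\varepsilon/2$ on the instances of Lemma 6.1, with $\delta$ taken from Theorem 5.5. In the first case $a^TX$ is uniform on $\{-1,1\}$ and $\|a\|\le2$, so the output is $\varepsilon$-split by part (i). In the second case, apply part (ii). □

*Proof of Corollary 6.3.* Apply Theorem 6.2 with $\varepsilon/2$. By Lemma 3.3(a), the maximal dips in the two cases differ by a factor of at least $N^{1-\varepsilon/2}/8$. This exceeds $N^{1-\varepsilon}$ when $n_0$ is large. For the second claim, the dip in a given direction is computable in polynomial time [Hartigan & Hartigan, 1985]. A search algorithm with the stated guarantee would therefore distinguish the two cases. □

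*Proof of Corollary 6.4.* Choose a rational $\sigma=\eta\le\sigma_0$ with $2C\sigma\le\varepsilon^2$, where $C$ is the constant in Theorem 4.4(i). Take $X$ from Lemma 6.1 with $\delta=c_0\eta^{12}$. In the first case, $X_{\sigma,\eta}$ is $\varepsilon$-split by Markov's inequality. In the second, it is linearly unimodal.

The vector $X_{\sigma,\eta}$ is built from $X$ and scalar variables with explicit distribution functions, and its coordinates have densities bounded by $C/\sigma$. By sampling to sufficiently many digits, we can simulate everything the test reads in polynomial time, with total variation error at most $\varepsilon/10$. A constant number of repetitions of the test then distinguishes the two cases with probability at least $2/3$. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. □
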